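# How Many Facilities Does Equitability Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walsh [2025] proved that strategy proof mechanisms for facility location cannot approximate the optimal Gini index of utilities within any factor. We determine how many facilities it takes to overcome this. We consider $n\ge 2k$ agents on an interval, and compare a mechanism with the most equitable placement of $k$ facilities. With at most $2k-4$ facilities, the ratio of every strategy proof mechanism is still unbounded. With $2k$, a randomized mechanism has ratio at most $n$. Allowing randomization and strategy proofness in expectation, a fixed ratio $\alpha$ takes $\Theta(k)$ facilities if $\alpha>1$, and $\Theta(k\log(n/k))$ if $0<\alpha<1$. The latter bound is attained by a deterministic, group strategy proof mechanism whose outcome meets the same guarantee for the Hoover index, the Atkinson index based on Nash welfare, and a broad class of other indices. When $n/k$ is large, approximating this whole class takes the same order of facilities even if agents never lie.

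## 1 Introduction

A planner locating public facilities may want all agents to be about equally well served. The usual measure of this is the Gini index. However, the planner learns where agents are only by asking them, and Walsh [2025] showed that no strategy proof mechanism approximates the optimal Gini index of utilities. He therefore studied one minus the index. That objective can be approximated well, but the guarantees say little when a nearly equal outcome exists. A $6/5$-approximation of the complement permits a Gini index of $1/6$ when the optimum is zero.

We keep the Gini index as the objective, and let the planner build more facilities. How many does a strategy proof mechanism need to compete with a fully informed planner who has $k$?

The question is different from its analogue for total distance. A facility midway between two agents treats them equally however far apart they are. So $k$ facilities can be perfectly equitable for agents at $2k$ different locations. For $n\ge 2k$ agents on an interval, we reach three conclusions.

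First, **a bounded ratio requires doubling the number of facilities**, up to an additive constant. No strategy proof mechanism with at most $2k-4$ facilities has a bounded ratio, while a randomized one with $2k$ does.

Second, **a constant factor more facilities gives almost optimal equitability**. We design a randomized mechanism, strategy proof in expectation, that always opens fewer than $16k(1+1/\varepsilon)$ facilities and has ratio $1+\varepsilon$ for any number of agents.

Third, **a logarithmic factor more facilities beats the optimum on many indices at once**. We design a deterministic, group strategy proof mechanism that opens $O(\varepsilon^{-1}k\log(n/k))$ facilities. Its Gini, Hoover and Atkinson indices are at most $\varepsilon$ times those of any placement of $k$ facilities. Approximating the last two was a problem raised by Walsh. For fixed $\varepsilon<1$ and large $n/k$, this number of facilities is optimal up to a constant factor, even among rules that ignore incentives.

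Neither of the new mechanisms achieves equality by serving everyone badly. Both also keep distances small.

## 2 Facility Location

There are $n$ agents at $x_1,\dots,x_n\in[0,1]$. A *placement* is a finite nonempty set $Y\subset[0,1]$ of facilities. Agent $i$ has distance $d_i=\min_{y\in Y}|x_i-y|$ and utility $u_i=1-d_i$. We write $\bar d$ and $\bar u$ for their means. Facilities may coincide, so "$k$ facilities" means at most $k$ locations. We assume $n\ge 2k$ throughout. Logarithms are to base 2.

A mechanism maps reported locations to a placement, or to a lottery over placements. It *uses $m$ facilities* if no outcome has more than $m$. It is *strategy proof* if no agent can lower their expected distance by misreporting. It is *group strategy proof* if no coalition can misreport so that every member is strictly better off. It is *anonymous* if permuting the reports does not change its output.

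The Gini index of utilities is
$$G(Y)=\frac{\Delta}{\bar u},\qquad\text{where}\quad \Delta=\frac1{2n^2}\sum_{i,j}|d_i-d_j|.$$
Let $G_k^*$ be its infimum over placements of $k$ facilities. A mechanism has *ratio $\alpha$* if, on every profile, the expected Gini index of its outcome is at most $\alpha G_k^*$. Since the mechanism may use more than $k$ facilities, $\alpha$ can be below 1.

More generally, a *dispersion index* has the form $\Phi(u)/\bar u$, where $\Phi$ is a seminorm on $\mathbb R^n$ that is invariant under permutations and vanishes on constant vectors. Note that $\Phi(u)=\Phi(d)$. Examples are the Gini index, the Hoover index (half the mean absolute deviation, over the mean), the coefficient of variation and the relative range. By the *Atkinson index* we mean $1-(\prod_i u_i)^{1/n}/\bar u$, the relative gap between Nash welfare and mean utility. All indices are taken to be 0 when $\bar u=0$.

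## 3 Minimizing the Gini Index

We begin by relating equitability to distance. Let $M_\kappa$ be the least mean distance achievable with $\kappa$ facilities.

One observation is used repeatedly. Agent $i$ is located at $y\pm d_i$ for some $y\in Y$. So, for any $\rho\ge0$,
$$x_i\text{ is within }|d_i-\rho|\text{ of the set }Y\pm\rho=\{y-\rho,\ y+\rho: y\in Y\}. \tag{1}$$
Points of $Y\pm\rho$ outside $[0,1]$ can be moved to the nearer endpoint without harming anyone.

**Theorem 1.** *Every placement $Y$ of $k$ facilities satisfies*
$$\Delta\le G(Y)\le\bar d,\qquad M_{2k}\le 2G(Y),\qquad M_{8k}\le G(Y).$$

*Proof.* We have $\Delta\le G(Y)$ as $\bar u\le1$. Summing $|d_i-d_j|\le d_i(1-d_j)+d_j(1-d_i)$ gives $\Delta\le\bar d\,\bar u$, so $G(Y)\le\bar d$.

Let $\rho$ be the distance of a uniformly random agent. By (1), the expected mean distance to $Y\pm\rho$ is at most $2\Delta$. Hence $M_{2k}\le2\Delta$.

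Now draw five such distances independently, and use the first four as values of $\rho$. This gives $8k$ points. By (1), the expected mean distance to these points is at most the expected distance from the fifth draw to the nearest of the other four. Let $g_1,\dots,g_4$ be the gaps between the five sorted draws. By symmetry, this expectation is
$$\tfrac15\,\mathbb E\big[g_1+\min(g_1,g_2)+\min(g_2,g_3)+\min(g_3,g_4)+g_4\big]\le\tfrac15\,\mathbb E\big[g_1+\tfrac32g_2+\tfrac32g_3+g_4\big].$$
The ten pairwise differences of the draws sum to $4g_1+6g_2+6g_3+4g_4$, and this sum has expectation $20\Delta$. The right hand side therefore equals $\Delta$. ∎

## 4 Doubling the Facilities

Theorem 1 suggests that twice as many facilities might be needed. Our first main result confirms this. The idea is that a tiny change in the profile can force a large change in the distance that all agents share.

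**Theorem 2.** *For $k\ge3$, no strategy proof mechanism using at most $2k-4$ facilities has a bounded ratio, whether it is deterministic or randomized.*

*Proof.* Suppose there is such a mechanism. Call a profile *perfect* if some placement of $k$ facilities gives all agents the same distance. On a perfect profile $X$, the mechanism must almost surely give all agents a common distance $\rho$. Let $R(X)$ be its expectation. If two perfect profiles differ by moving one agent a distance $\eta$, then strategy proofness in both directions gives
$$|R(X)-R(X')|\le\eta. \tag{2}$$

All profiles below have $2k-2$ distinct locations. When distances are equal, a facility serves at most two locations, and if it serves two then they are consecutive and $2\rho$ apart. With at most $2k-4$ facilities, *at least two gaps between consecutive locations must therefore equal $2\rho$*.

Let $w=1/(6k)$ and $\delta=w/k^3$. The profile $X_0$ has its first location at 0, followed by the gaps
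$$4w,\ 2w,\ 4w,\ \dots,\ 2w,\ 4w.$$
It thus consists of $k-1$ pairs of width $4w$. There is one agent at each location, except that all surplus agents join the second location. That location will never move.

Obtain $X_-$ from $X_0$ by moving the first agent to $\delta$. This profile is perfect: put a facility at the midpoint of each of the $k-2$ short gaps, and one at distance $w$ to the right of each extreme location. The mechanism must have $\rho\in\{w,2w\}$. If $\rho=2w$, the first agent's facility is at $\delta+2w$, because $\delta-2w<0$. But this is closer than $2w$ to the second location. Hence $R(X_-)=w$.

Obtain $X_+$ from $X_0$ by shifting the $j$th pair right by $(j-1)^2\delta$, for each $j$. Do this one pair at a time, moving the right member first. At every stage, at most one pair is wider than $4w$. Give that pair two facilities, $2w$ inside each of its ends, and give every other pair a facility at its midpoint. This shows that every profile on the way, including $X_0$ and $X_+$, is perfect. In $X_+$ the short gaps are all different, so $R(X_+)=2w$.

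The total movement from $X_-$ through $X_0$ to $X_+$ is less than $k^3\delta=w$. This contradicts (2). ∎

The bound is **tight up to an additive constant**. We use the EqualCost mechanism of Fotakis and Tzamos [2016, Theorem 3.1 and Section 5]. It is randomized and strategy proof, and can be run on an interval with any number of facilities. Each agent's expected distance is at most the optimal maximum distance for that number of facilities.

**Theorem 3.** *EqualCost with $2k$ facilities has ratio at most $n$.*

*Proof.* Take any placement $Y$ of $k$ facilities, and let $\omega$ be the difference between its largest and smallest distance. Applying (1) with $\rho$ halfway between them shows that $2k$ facilities can achieve maximum distance at most $\omega/2$. By Theorem 1, the expected Gini index of EqualCost is at most $\omega/2$. On the other hand, $G(Y)\ge\Delta\ge(n-1)\omega/n^2\ge\omega/(2n)$. ∎

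## 5 Deterministic Mechanisms

We next design a mechanism that refines a grid wherever agents are most numerous. An agent who wants a finer grid nearby cannot obtain it by claiming to be elsewhere.

The *cells* at level $\ell\ge0$ are the intervals $[j2^{-\ell},(j+1)2^{-\ell})$ in $[0,1]$, with the point 1 added to the last. Let $N(c)$ be the number of reports in cell $c$. Let $\theta_\ell$ be the largest positive integer $\theta$ such that, at some level $\ell'\le\ell$, more than $8k$ cells each hold at least $\theta$ reports. If there is none, let $\theta_\ell=0$.

A cell $c$ at level $\ell$ is *crowded* if $N(c)>\theta_\ell$. Each level has at most $8k$ crowded cells. As $\theta_\ell$ is nondecreasing in $\ell$, every cell containing a crowded cell is crowded.

The **Refine** mechanism has an integer parameter $q\ge1$. Let $L=\lceil\log(n/k)\rceil$.

1. If there are at most $8k$ distinct reports, open a facility at each.
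2. Otherwise, let $a$ be the first level with more than $8k$ occupied cells. Divide each crowded cell at levels $a-1,\dots,a+L$ into $2^q$ equal parts. Open a facility at both ends of every part.

Refine is deterministic and anonymous, and uses at most $8k(L+2)(2^q+1)$ facilities. In step 2 we have $\theta_{a-1}=0$, so every report is in a crowded cell at level $a-1$. Every report is thus within $2^{-a-q}$ of a facility.

**Theorem 4.** *Refine is group strategy proof.*

*Proof.* Suppose a coalition changes the true profile $x$ to $x'$, and every member gains. Primes refer to $x'$. Step 2 applies to $x$, since otherwise all distances are zero.

For a member $i$, let $\ell_i$ be the deepest level in $a-1,\dots,a+L$ at which the cell containing $x_i$ is crowded in $x$. Let $c_i$ be the cell containing $x_i$ at level $\ell_i+1$. Under $x$, every multiple of $2^{-\ell_i-q}$ in the closure of $c_i$ is a facility, including both ends. The facility from which $i$ gains is therefore strictly inside $c_i$, and is not such a multiple. So it is either a report opened in step 1, or it comes from a cell contained in $c_i$ that is crowded in $x'$.

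In both cases $c_i$ is occupied in $x'$. Since $c_i$ has level at least $a$, the deviation empties no cell at level $a$. Hence step 2 applies to $x'$, and $a'\le a$. No level beyond $a+L$ is then used under $x'$, so $\ell_i<a+L$. It follows that $c_i$ is a maximal uncrowded cell in $x$, and is crowded in $x'$. In particular, any two of the cells $c_i$ are equal or disjoint.

We claim that $\theta'_\ell\ge\theta_\ell$ for all $\ell$. If not, take the least $\ell$ where this fails. Then
$$\theta_\ell>\theta'_\ell\ge\theta'_{\ell-1}\ge\theta_{\ell-1}.$$
So more than $8k$ cells at level $\ell$ itself hold at least $\theta_\ell$ agents in $x$. One of these, say $e$, is uncrowded in $x'$. As $N'(e)\le\theta'_\ell<N(e)$, it contains the true location of some member $i$. In $x'$, the cell $c_i$ is crowded and $e$ is not, so $c_i$ strictly contains $e$. But then $c_i$ has level below $\ell$ and $N(c_i)\ge\theta_\ell>\theta_{\ell-1}$. This makes $c_i$ crowded in $x$, a contradiction.

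No threshold falls, so each $c_i$ holds strictly more reports in $x'$ than in $x$. This is impossible, since only members change their reports, and all of them start in the union of these cells. ∎

The mechanism makes no reference to any index. Nevertheless, its outcome is **good for all dispersion indices simultaneously**.

**Theorem 5.** *Let $0<\varepsilon\le1$ and $q=\lceil\log(20/\varepsilon)\rceil$. Then Refine uses $O(\varepsilon^{-1}k\log(n/k))$ facilities. For every placement $Y$ of $k$ facilities, every dispersion index of Refine's outcome is at most $\varepsilon$ times that of $Y$. The same holds for the Atkinson index.*

*Proof.* The number of facilities was bounded above. In step 1 all indices are zero, so assume step 2 applies.

Suppose $2k$ closed intervals of length $R$ cover all but at most $s$ agents. We first show that:

(i) if $s\le4k$, then $R>2^{-a}$;

(ii) all but at most $2s$ agents are within $2^{-q}(R+2^{-a-L})$ of a facility.

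At any level with $2^{-\ell}\ge R$, the intervals meet at most $4k$ cells. If (i) failed, at most $4k+s\le8k$ cells at level $a$ would be occupied, contrary to the definition of $a$.

Claim (ii) is immediate if $R>2^{-a}$. Otherwise, let $\ell$ be the deepest level in $a,\dots,a+L$ with $2^{-\ell}\ge R$. Any $8k+1$ cells at one level $\ell'\le\ell$ include more than $4k$ that miss the intervals. Hence $\theta_\ell\le s/(4k)$. At most $s+4k\theta_\ell\le2s$ agents are thus in uncrowded cells at level $\ell$. The others are within $2^{-\ell-q-1}$ of a facility. Either $2^{-\ell}<2R$ or $\ell=a+L$, which proves (ii).

Let $e_1\ge\dots\ge e_n$ be the sorted distances under $Y$, and $d_1\ge\dots\ge d_n$ those under Refine. Put $R_i=e_i-e_{n+1-i}$. For $i\le n/2$, all but at most $2(i-1)$ agents have a distance to $Y$ in $[e_{n+1-i},e_i]$. These agents are covered by $2k$ intervals of length $R_i$. So (i) gives $R_i>2^{-a}$ for $i\le k$, and (ii) gives
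$$d_p\le2^{-q}\big(R_{\lceil p/4\rceil}+2^{-a-L}\big)\qquad\text{for }p\le n/2.$$
Note that $j2^{-L}\le jk/n\le\min(j,k)$. With $\gamma=5\cdot2^{-q}\le\varepsilon/4$, summing therefore gives
$$\sum_{p\le j}d_p\le\gamma\sum_{i\le j}R_i\qquad\text{for }j\le n/2. \tag{3}$$
For $j>n/2$, we use (3) and $R_i=-R_{n+1-i}$ to get
$$\sum_{p\le j}(d_p-\bar d)\le(n-j)\bar d\le\sum_{p\le n-j}d_p\le\gamma\sum_{i\le n-j}R_i=\gamma\sum_{i\le j}R_i .$$

The vectors $(d_p-\bar d)$ and $(\gamma R_i)$ are both nonincreasing and sum to zero. We have shown that the second majorizes the first. The first is therefore a convex combination of permutations of the second [Marshall et al., 2011]. For the seminorm $\Phi$ of any dispersion index, this gives
$$\Phi(d)\le\gamma\,\Phi(R_1,\dots,R_n)\le2\gamma\,\Phi(e)\le\tfrac{\varepsilon}{2}\,\Phi(e). \tag{4}$$
All utilities under Refine are at least $1/2$, and the mean utility under $Y$ is at most 1. The claim for dispersion indices follows.

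For the Atkinson index we use an inequality of Cartwright and Field [1978]. For numbers in $[b,1]$ with $b>0$ and variance $V$, the arithmetic mean exceeds the geometric mean by between $V/2$ and $V/(2b)$. The lower bound extends to $b=0$ by continuity. So the Atkinson index of $Y$ is at least $\operatorname{Var}(e)/2$, and that of Refine is at most $2\operatorname{Var}(d)$. Applying (4) to the standard deviation gives $2\operatorname{Var}(d)\le\varepsilon^2\operatorname{Var}(e)/2$. ∎

Refine is also efficient. Since $R_i\le e_i$ and $n\le3\lfloor n/2\rfloor$, inequality (3) shows that its maximum and total distance are at most $\varepsilon$ times those of $Y$.

## 6 Randomized Mechanisms

Randomization removes the dependence on $n$. For a list $S$ of locations, sorted as $s_1\le\dots\le s_r$, let
$$W(S)=\prod_{j<r}(s_{j+1}-s_j).$$
The Product-Gap mechanism of Jia [2026] opens facilities at $r$ agents chosen with probability proportional to $W$. Jia showed that it is manipulable for every $r\ge4$. We show that **one random facility in each gap makes it strategy proof**.

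The **FillGaps** mechanism has an integer parameter $r\ge2$, and uses $2r-1$ facilities.

1. If there are fewer than $r$ distinct reports, open a facility at each.
2. Otherwise, choose a set $S$ of $r$ agents with probability proportional to $W(S)$, and open a facility at each of their reports. Also open one at a uniformly random point in each of the $r-1$ gaps between these reports.

To see why this helps, fix $S$ and consider a point $t$ in a gap of length $g$, at distance $z$ from its nearer end. The random facility is closer than $z$ with probability $2z/g$, and its mean distance is then $z/2$. The expected distance from $t$ is thus $z(g-z)/g$. Writing $S+t$ for the list with $t$ added, we have
$$\mathbb E[\text{distance from }t\mid S]=\frac{W(S+t)}{W(S)}. \tag{5}$$
This also holds when $t$ lies beyond the extremes of $S$. An agent's cost now matches exactly the weights used to sample.

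These weights are limits of determinants. For $T>0$, let $v_t\in L^2(\mathbb R)$ be the indicator function of $[-T,t]$. Let $D$ denote the Gram determinant of a list of vectors, and identify a location $t$ with $v_t$. Successive differences of the sorted vectors are orthogonal, so
$$D(S)=(T+s_1)W(S),\qquad\text{and}\qquad D(S)/T\to W(S)\ \text{ as }T\to\infty. \tag{6}$$
We write $e_j$ for the $j$th elementary symmetric polynomial.

**Theorem 6.** *FillGaps is strategy proof for every $r\ge2$.*

*Proof.* Consider an agent at $t$ who might report $s$. If the true profile has at most $r$ distinct locations, the agent's truthful distance is zero. So assume that the other agents occupy at least $r$ distinct locations. With $S$ ranging over sets of *other* agents, define
$$Z=\sum_{|S|=r}D(S),\qquad P(v)=\sum_{|S|=r}D(S+v),$$
$$Q(v)=\sum_{|S|=r-1}D(S+v),\qquad B(v,w)=\sum_{|S|=r-1}D(S+v+w).$$
Here $Z>0$. By (5) and (6), the agent's expected distances from reporting $t$ and $s$ are the limits, as $T\to\infty$, of
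$$\frac{P(v_t)}{Z+Q(v_t)}\qquad\text{and}\qquad\frac{P(v_t)+B(v_t,v_s)}{Z+Q(v_s)}.$$
It therefore suffices to prove, for each $T$, that
$$P(v_t)\big(Q(v_s)-Q(v_t)\big)\le Z\,B(v_t,v_s). \tag{7}$$

*Step 1: diagonalization.* Work in the finite-dimensional space spanned by all the vectors involved. Let $H$ be the sum of $v_{x}v_{x}^{\top}$ over the locations $x$ of the other agents. Take coordinates in an orthonormal eigenbasis of $H$, with eigenvalues $\mu_i\ge0$. By the Cauchy–Binet formula, $\det(I+zH+\xi vv^\top+\eta ww^\top)$ equals
$$\sum_S z^{|S|}\big[D(S)+\xi D(S+v)+\eta D(S+w)+\xi\eta D(S+v+w)\big].$$
Since $I+zH$ is diagonal, comparing coefficients gives
$$Z=e_r(\mu),\qquad P(v)=\sum_ip_iv_i^2,\qquad Q(v)=\sum_iq_iv_i^2,$$
$$B(v,w)=\sum_{i<j}e_{r-1}(\mu_{-ij})\,(v_iw_j-v_jw_i)^2 .$$
Here $p_i=e_r(\mu_{-i})$ and $q_i=e_{r-1}(\mu_{-i})$, and negative subscripts mark omitted eigenvalues. As $Z>0$, at least $r$ eigenvalues are positive. So every $q_i$ is positive, and $Q$ comes from an inner product $\langle\cdot,\cdot\rangle_Q$.

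*Step 2: orthogonal vectors.* We claim that
$$P(v)\,Q(w)\le Z\,B(v,w)\qquad\text{whenever }\langle v,w\rangle_Q=0. \tag{8}$$
Fix $i\ne j$ and write $f_h=e_h(\mu_{-ij})$. Then
$$Z=f_r+(\mu_i+\mu_j)f_{r-1}+\mu_i\mu_jf_{r-2},\qquad p_i=f_r+\mu_jf_{r-1},\qquad q_j=f_{r-1}+\mu_if_{r-2}.$$
By Newton's inequalities,
$$Zf_{r-1}-p_iq_j=\mu_i\,(f_{r-1}^2-f_rf_{r-2})\ge0.$$
The same holds with $i$ and $j$ exchanged. With $\lambda_i=p_i/q_i\ge0$, we thus have $Zf_{r-1}\ge q_iq_j\max(\lambda_i,\lambda_j)$.

Claim (8) is trivial if $v$ or $w$ is zero, so scale to $Q(v)=Q(w)=1$. The vectors with coordinates $a_i=\sqrt{q_i}\,v_i$ and $b_i=\sqrt{q_i}\,w_i$ are then orthonormal. It remains to show that
$$\sum_{i<j}(a_ib_j-a_jb_i)^2\max(\lambda_i,\lambda_j)\ge\sum_ia_i^2\lambda_i. \tag{9}$$
For any set $C$ of coordinates, Lagrange's identity gives
$$\sum_{i<j,\ i,j\in C}(a_ib_j-a_jb_i)^2\le\Big(\sum_{i\in C}a_i^2\Big)\Big(\sum_{i\in C}b_i^2\Big)\le\sum_{i\in C}a_i^2 .$$
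When $C$ contains every coordinate, all three expressions equal 1. Take $C=\{i:\lambda_i\le\tau\}$ and subtract from 1. This shows that the terms $(a_ib_j-a_jb_i)^2$ with $\max(\lambda_i,\lambda_j)>\tau$ sum to at least $\sum_{i:\lambda_i>\tau}a_i^2$. Integrating over $\tau\ge0$ proves (9), and hence (8).

*Step 3: the line.* Let $\pi_S$ be the projection onto the orthogonal complement of the span of $S$. Since $D(S+v)=D(S)\|\pi_Sv\|^2$, we have
$$\langle v_t,v_s\rangle_Q=\sum_{|S|=r-1}D(S)\int_{-T}^s\pi_Sv_t .$$
If $t$ lies between consecutive points $y<y'$ of $S\cup\{-T\}$, then
$$\pi_Sv_t=\mathbf 1_{[y,t]}-\frac{t-y}{y'-y}\,\mathbf 1_{[y,y']}.$$
If $t$ lies beyond the last point $y$, then $\pi_Sv_t=\mathbf 1_{[y,t]}$. In both cases the integral is nonnegative for every $s$, and is largest at $s=t$. Hence $\beta=\langle v_t,v_s\rangle_Q/Q(v_t)$ lies in $[0,1]$.

Put $w=v_s-\beta v_t$. Then $\langle v_t,w\rangle_Q=0$ and $B(v_t,w)=B(v_t,v_s)$. Moreover,
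$$Q(v_s)-Q(v_t)=Q(w)-(1-\beta^2)Q(v_t)\le Q(w).$$
So (8) implies (7). ∎

The approximation guarantee combines Theorem 1 with the bound of Guruswami and Sinop [2012] for volume sampling. We include the short argument.

**Theorem 7.** *For every $\kappa\le r$, the expected mean distance and expected Gini index of FillGaps are at most $\frac{r+1}{r+1-\kappa}M_\kappa$. In particular, suitable choices of $r$ give:*

- *ratio $4k+2$ with $4k-1$ facilities;*
- *ratio $4$ with $8k-3$ facilities;*
- *ratio $1+\varepsilon$ with fewer than $16k(1+1/\varepsilon)$ facilities, for any $\varepsilon>0$.*

*Proof.* Assume there are at least $r$ distinct locations, as otherwise all distances are zero. Now let $S$ range over sets of all agents, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\sum_iv_{x_i}v_{x_i}^\top$. By (5), (6) and Cauchy–Binet, the expected total distance is
$$(r+1)\frac{\sum_{|S|=r+1}W(S)}{\sum_{|S|=r}W(S)}=\lim_{T\to\infty}(r+1)\frac{e_{r+1}(\mu)}{e_r(\mu)} .$$
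Every set of $r+1$ indices contains at least $r+1-\kappa$ that exceed $\kappa$. Therefore
$$(r+1-\kappa)\,e_{r+1}(\mu)\le e_r(\mu)\sum_{i>\kappa}\mu_i .$$
The last sum is the least total squared distance from the vectors $v_{x_i}$ to a subspace of dimension at most $\kappa$. Consider the span of the vectors $v_y$, where $y$ ranges over an optimal placement of $\kappa$ facilities. Since $\|v_x-v_y\|^2=|x-y|$, the sum is at most $nM_\kappa$. This bounds the mean distance, which bounds the Gini index by Theorem 1.

For the first two ratios, use $M_{2k}\le2G_k^*$ with $r=2k$ and $r=4k-1$. For the third, use $M_{8k}\le G_k^*$ with $r+1=\lceil8k(1+1/\varepsilon)\rceil$. ∎

## 7 Lower Bounds

Refine uses a logarithmic factor more facilities than FillGaps. In return, it achieves a ratio below 1 and handles all dispersion indices at once. We now show that **each of these gains requires the logarithmic factor**, whatever the incentives.

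**Theorem 8.** *Fix $\alpha>0$ and let $n/k$ be sufficiently large. Consider a rule, not necessarily strategy proof, that does either of the following:*

*(a) it has ratio $\alpha$ for the Gini index, where $\alpha<1$;*

*(b) it always returns a placement whose every dispersion index is at most $\alpha$ times the optimum of that index for $k$ facilities.*

*Then the rule uses $\Omega(k\log(n/k))$ facilities, with a constant depending on $\alpha$.*

*Proof.* We will choose integers $A,B\ge4$ depending only on $\alpha$. Let $J$ be the largest integer with $2kB^J\le n$, so that $J=\Theta(\log(n/k))$. Put $\sigma_j=A^{-j}/k$.

Call the points $0,1/k,\dots,(k-1)/k$ *hubs*. For each hub and each $j=1,\dots,J$, place a *group* of $B^j$ agents at distance $\sigma_j$ to its right. We say that this group has type $j$. Place all remaining agents at 0. The *zone* of a group of type $j$ is the open interval of radius $(1-2/A)\sigma_j$ around it. The $kJ$ zones are disjoint. Suppose the rule uses $m$ facilities.

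(a) Take $B=A$, with $1-2/A>\alpha$. Facilities at the hubs give each group a total distance of $1/k$. By Theorem 1, $G_k^*\le J/n$. Any $8m$ points miss at least $kJ-8m$ zones. By Theorem 1 again, every placement of $m$ facilities has Gini index at least
$$M_{8m}\ge\Big(1-\frac2A\Big)\frac{kJ-8m}{kn}.$$
So $\alpha\ge(1-2/A)(1-8m/(kJ))$, which gives $m=\Omega(kJ)$.

(b) Take $B=A^2$, with $A>32\alpha$. Fix $j$ and let $s=kA^{2j}\le n/2$. Let $\Phi_s$ be the sum of the $s$ largest coordinates minus the sum of the $s$ smallest. This defines a dispersion index.

Consider placing one facility $\sigma_j/2$ to the right of each hub. Agents at 0 and agents of type $j$ then have distance $\sigma_j/2$. The distance of an agent of any other type $i$ deviates from this by at most $\sigma_i$. So the absolute deviations of any $s$ agents sum to at most
$$\sum_{i<j}kA^{2i}\sigma_i+s\,\sigma_{j+1}\le3A^{j-1}.$$
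Thus $\Phi_s\le6A^{j-1}$. All utilities are at least $3/4$, so the optimal index is at most $8A^{j-1}$.

Let $Y$ be the rule's placement, and let $\rho$ be a median of its distances. Since $s\le n/2$, the value $\Phi_s(d)$ is at least the sum of $|d_i-\rho|$ over any $s$ or fewer agents. Suppose $Y\pm\rho$ misses at least half of the zones of type $j$. By (1), the index of $Y$ is then at least
$$\frac k2\cdot A^{2j}\cdot\frac{\sigma_j}2=\frac{A^j}4>8\alpha A^{j-1},$$
a contradiction. So $Y\pm\rho$ meets more than half of the zones of every type. Hence $2m\ge kJ/2$. ∎

This completes the answer to our question, up to constant factors, for every fixed ratio except 1.

**Theorem 9.** *Fix $\alpha>0$, and let $n\ge2k$. The least number of facilities with which a possibly randomized, strategy proof mechanism achieves ratio $\alpha$ is $\Theta(k)$ if $\alpha>1$, and $\Theta(k\log(n/k))$ if $\alpha<1$. The constants depend only on $\alpha$.*

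*Proof.* Theorems 6 and 7 give the first upper bound, and Theorems 4 and 5 give the second. By Theorem 2, any ratio needs at least $\max(1,2k-3)\ge k/2$ facilities. This is the first lower bound, and also the second when $n/k$ is bounded. Theorem 8(a) covers large $n/k$. ∎

## 8 Related Work

The model and the objective are those of Walsh [2025]. His impossibility theorem compares mechanisms and optima that have the same number of facilities. Theorem 2 shows that the impossibility persists until this number is nearly doubled. Comparing a mechanism with an optimum that has fewer resources is a familiar idea, notably from auctions [Bulow and Klemperer, 1996].

Most work following Procaccia and Tennenholtz [2013] concerns total or maximum distance. For total distance and two facilities, Lu et al. [2010] gave a randomized 4-approximation. Fotakis and Tzamos [2014] proved that the best deterministic ratio for two facilities is $n-2$ when $n\ge5$, and that deterministic anonymous mechanisms have unbounded ratio for three or more.

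The closest work to Section 6 is by Jia [2026] and by Aziz, Mackenzie and Suzuki [2026]. Both sample agents using products of gaps, and obtain constant ratios for total distance with three facilities. Both show that their mechanisms are manipulable from four facilities onwards. The sampling step of FillGaps is Jia's, and he also uses a limit with a distant anchor. Both papers reduce strategy proofness to an inequality of the form (7). Aziz et al. observe that gap products are Gram determinants, which links them to volume sampling [Deshpande et al., 2006]. What we add is the random facility in each gap, and the proof of strategy proofness for every $r$. As a by-product, Theorem 7 gives a strategy proof $(1+\varepsilon)$-approximation of the optimal total distance for $k$ facilities on an interval, using $O(k/\varepsilon)$ facilities in every outcome when $\varepsilon\le1$.

Hierarchical partitions of the line were used by Fotakis and Tzamos [2010] in a deterministic mechanism with logarithmic ratio for facilities with opening costs. Without incentives, a logarithmic factor more facilities is known to permit simultaneous approximation of many norms of the distances [Goel and Meyerson, 2006; Golovin et al., 2008]. Refine achieves a guarantee of this kind with group strategy proofness. It also covers inequality indices, which are not monotone in the distances.

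## 9 Conclusions

| Facilities | Ratio against $k$ facilities | Mechanism |
|---|---|---|
| at most $2k-4$ | unbounded | any strategy proof |
| $2k$ | at most $n$ | EqualCost (randomized) |
| $4k-1$ | at most $4k+2$ | FillGaps (randomized) |
| $8k-3$ | at most $4$ | FillGaps (randomized) |
| $O(k/\varepsilon)$ | at most $1+\varepsilon$ | FillGaps (randomized) |
| $O(\varepsilon^{-1}k\log(n/k))$ | at most $\varepsilon$ | Refine (deterministic) |

*Table 1: Ratios for the Gini index of utilities, for $n\ge2k$ agents on $[0,1]$ and $0<\varepsilon\le1$. The last row also holds for every dispersion index and for the Atkinson index.*

On an interval, a planner who can build more facilities need not give up the Gini index to obtain strategy proofness. Table 1 summarizes the trade-off. Three questions remain open. We have located the least number of facilities giving a bounded ratio only between $2k-3$ and $2k$. For ratio exactly 1, our bounds are $\Omega(k)$ and $O(k\log(n/k))$. Finally, we do not know whether a deterministic mechanism can achieve a constant ratio with a number of facilities independent of $n$.
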